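\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{center}
{\large ON REPLACING A SET OF COVARIANCE MATRICES BY ONE MATRIX IN MINIMAX
DETECTION: A CORRECTED THEOREM WITH SHORT PROOFS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip 0.4cm

{\bf Abstract -- }
White Gaussian noise is tested against a centered Gaussian vector whose
covariance matrix lies in a given set. Burnashev (2021) stated that three
properties of this set are equivalent: it has the same miss exponent as a given
member; the likelihood ratio detector for that member attains this exponent on
the whole set; and a certain determinant inequality holds. We give a short proof
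that the third property implies the other two. The rest of the statement is
false: diagonal examples separate all three properties. Under the same
assumptions, we then prove necessary and sufficient conditions for each of the
first two properties.

\section{Introduction, Definitions and Main Results}

An observation $y\in\mathbf{R}^{n}$ is used to decide between the hypotheses
\begin{equation}\label{model}
\mathcal H_{0}: y\sim\mathcal N(0,I),\qquad
\mathcal H_{1}: y\sim\mathcal N(0,V),\quad V\in\cM .
\end{equation}
Here $\cM$ is a set of positive definite $n\times n$ matrices with a
distinguished member $M$. All objects depend on $n$, and we omit this index.
Let $\Q_{V}$, $\E_{V}$ and $p_{V}$ denote probability, expectation and density
for $\mathcal N(0,V)$. For $V=I$ we write $\PP$, $\E$ and $p$. The determinant
of $V$ is $|V|$, and $V>0$ means that $V$ is positive definite.

Fix a false alarm probability $\alpha\in(0,1)$. A region $\cD$ in favor of
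$\mathcal H_{0}$ is \emph{admissible} if $\PP(\cD)\ge1-\alpha$. The minimax miss
probability is
\[
\beta(\cM)=\inf_{\cD\ \mathrm{admissible}}\ \sup_{V\in\cM}\Q_{V}(\cD),
\qquad \beta(M)=\beta(\{M\}).
\]
For $M\ne I$, the likelihood ratio detector uses the statistic
\[
L(y)=\ln\frac{p}{p_{M}}(y)=\frac12\bigl[\ln|M|-(y,Ay)\bigr],\qquad A=I-M^{-1},
\]
and the region $\cD_{LR}=\{L\ge\gamma\}$, where $\PP(L<\gamma)=\alpha$. Put
$\beta_{LR}(\cM)=\sup_{V\in\cM}\Q_{V}(\cD_{LR})$. Then
\begin{equation}\label{chain}
\beta(M)\le\beta(\cM)\le\beta_{LR}(\cM).
\end{equation}

{\bf Definition 1}. The sequence of sets $\cM$ has property (R), that is, it is
\emph{replaceable} by $M$, if $\ln\beta(\cM)=\ln\beta(M)+o(n)$.

{\bf Definition 2}. It has property (LR) if
$\ln\beta_{LR}(\cM)=\ln\beta(M)+o(n)$.

The sets $\cM_{n}(M_{n})$ and $\cM_{n}^{LR}(M_{n})$ of \cite{Bur21} are defined
there as the largest sequences with properties (R) and (LR), respectively.

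\subsection{Kullback--Leibler distance and assumptions}

For a density $q$, let $D(p\|q)=\E\ln(p/q)$. If $\lambda_{i}(V)$ are the
eigenvalues of $V$, then
\[
D(p\|p_{V})=\frac12\sum_{i=1}^{n}
\Bigl(\ln\lambda_{i}(V)+\frac1{\lambda_{i}(V)}-1\Bigr).
\]
We write $D=D(p\|p_{M})=\E L$ and make two assumptions.

{\bf I}. The ratio $D/n$ has a finite positive limit.

{\bf II}. For some $\delta>0$,
$\ \sup_{V\in\cM}\sum_{i}|1/\lambda_{i}(V)-1|^{1+\delta}=O(n)$.

These are the assumptions of \cite{Bur21}, except that I is imposed there
uniformly on all members of $\cM$. Our examples satisfy that stronger form too.

Assumption II is used only through the following consequence. There are a
constant $C$ and a sequence $K\ge1$ with $K=o(n)$ such that
\begin{equation}\label{KC}
\max_{i}\frac1{\lambda_{i}(V)}\le K,\qquad
\sum_{i=1}^{n}\Bigl|\frac1{\lambda_{i}(V)}-1\Bigr|\le Cn,\qquad V\in\cM .
\end{equation}
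The first bound holds because each term in II is $O(n)$. The second follows from
$x\le1+x^{1+\delta}$ for $x\ge0$.

\subsection{Main results}

For $t\ge0$, Gaussian integration gives
\begin{equation}\label{ft}
f_{t}(V):=\E_{V}e^{tL}=
\begin{cases}
|M|^{t/2}\,|I+tVA|^{-1/2}, & V^{-1}+tA>0,\\
\infty, & \text{otherwise}.
\end{cases}
\end{equation}
In particular, $f_{1}(V)=\int p\,p_{V}/p_{M}=\E(p_{V}/p_{M})$ is the function
$f(M,V)$ of \cite{Bur21}. It is finite exactly when $I+V^{-1}-M^{-1}>0$. Both
descriptions of the maximal set in \cite[Theorem 1]{Bur21} are therefore the
condition
\begin{equation}\tag{F}
\sup_{V\in\cM}f_{1}(V)\le e^{o(n)}.
\end{equation}
That theorem asserts that (F), (LR) and (R) are equivalent. We do not prove the
assertion in full, because only its ``inner bound'' is true.

{\bf Theorem 1}. \textit{Under assumptions I and II,}
\[
\mathrm{(F)}\ \Longrightarrow\ \mathrm{(LR)}\ \Longrightarrow\ \mathrm{(R)}.
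\]
\textit{Neither implication can be reversed, even when $\cM$ consists of two
diagonal matrices with eigenvalues bounded away from $0$ and $\infty$.}

The next theorem gives the conditions that are both necessary and sufficient.
Let $\cQ$ be the set of finite convex combinations of the densities $p_{V}$,
$V\in\cM$.

{\bf Theorem 2}. \textit{Under assumptions I and II:}

(a) \textit{property \emph{(LR)} holds if and only if}
\begin{equation}\label{critLR}
\sup_{V\in\cM}\ \min_{t\ge0}\ e^{(1-t)\gamma}f_{t}(V)\le e^{o(n)};
\end{equation}

(b) \textit{property \emph{(R)} holds if and only if}
\begin{equation}\label{critR}
\sup_{q\in\cQ}\ \E\ln\frac{q}{p_{M}}\le o(n).
\end{equation}

Condition (F) is obtained from \eqref{critLR} by fixing $t=1$, and from
\eqref{critR} by interchanging $\E$ and $\ln$. No condition on the matrices one
at a time can replace \eqref{critR}, and a largest sequence with property (R)
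need not exist (Example 3).

{\it Remark 1}. The ``outer bound'' in \cite[Section 3.2]{Bur21} rests on
inequality (64) there, which in our notation reads
\[
\E\ln(1-s+s\,p_{V}/p_{M})\le\ln(1-s+se^{o(n)}),\qquad 0<s\le1 .
\]
Condition (F) is deduced by comparing the terms of order $s$ as $s\downarrow0$,
with $n$ fixed. However, (R) gives this inequality only with an additive error
$o(n)$, which need not vanish with $s$. The same step is used in the extension to
unknown means \cite[Theorem 1]{Bur22}, and Example 1 contradicts that statement
as well.

The closest predecessor of \cite{Bur21} is the paper of Zhang and Poor \cite{ZP}.
They proved the sufficiency of a spectral form of (F) for stationary signals,
using Chernoff's bound and finite mixtures. Our inner bound uses the same change
of measure as \cite{Bur21}. It is shorter because, by \eqref{KC}, the usual
Chebyshev proof of Stein's lemma (see, e.g., \cite{CT}) replaces both Theorem 3
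and Corollary 1 of that paper.

Theorem 2(a) is a Gaussian counterpart, uniform in $V$, of the mismatched
exponent found by Boroumand and Guill\'en i F\`abregas \cite{BG} for finite
alphabets. Its proof combines Cram\'er's tilting with the fourth moment method
(see \cite{HZZ}). Theorem 2(b) uses the perturbation argument behind Li's reverse
information projection \cite{Li,LRR}. Bounding the variance of the logarithm of a
mixture by Poincar\'e's inequality is an idea of Polyanskiy and Verd\'u
\cite{PV}. That an infinite composite hypothesis can have a smaller exponent than
all its members is known in other models \cite{MSW}.

Section 2 contains three lemmas, Section 3 the proofs of the theorems, and
Section 4 the examples. Theorem 1 needs only Sections 2.1 and 3.1 and
Examples 1 and 2.

\section{Auxiliary Lemmas with Proofs}

\subsection{Simple hypotheses}

Put $\varepsilon=\min\{\alpha,1-\alpha\}/2$.

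{\bf Lemma 1}. \textit{Let $q$ be a positive density with
$\Var\ln(p/q)\le\varepsilon\mu^{2}$ under $\PP$, where $\mu>0$, and let}
\[
\cT_{q}=\{y:\ |\ln(p/q)(y)-D(p\|q)|\le\mu\}.
\]
\textit{Then $\PP(\cT_{q})\ge1-\varepsilon$, and
$\int_{\cD}q\ge\varepsilon e^{-D(p\|q)-\mu}$ for every admissible $\cD$.}

{\it Proof}. The first claim is Chebyshev's inequality. It gives
$\PP(\cD\cap\cT_{q})\ge\varepsilon$, and $q\ge e^{-D(p\|q)-\mu}p$ on $\cT_{q}$.
\qquad$\Box$

By \eqref{KC},
\[
\Var L=\frac12\sum_{i=1}^{n}\Bigl(\frac1{\lambda_{i}(M)}-1\Bigr)^{2}
\le\frac{CKn}{2}=o(n^{2}).
\]
So Lemma 1 applies to $q=p_{M}$ with $\mu=o(n)$. Both $\{L<\gamma\}$ and
$\{L\ge\gamma\}$ have probability greater than $\varepsilon$. Hence both meet
$\cT_{q}$, and $|\gamma-D|\le\mu$. Also
$\beta(M)\le\Q_{M}(L\ge\gamma)\le e^{-\gamma}$. Together with the lower bound of
Lemma 1, this gives
\begin{equation}\label{stein}
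\gamma=D+o(n),\qquad \ln\beta(M)=-\gamma+o(n).
\end{equation}

\subsection{Quadratic forms}

{\bf Lemma 2}. \textit{Let $W=\sum_{i=1}^{n}w_{i}(\xi_{i}^{2}-1)$, where the
$\xi_{i}$ are independent $\mathcal N(0,1)$ variables and the $w_{i}$ are real.
Put $\sigma^{2}=\Var W$ and $w=\max_{i}|w_{i}|$. Then}
\begin{equation}\label{quad}
\PP(0\le W\le6\sigma)\ge\frac1{61},\qquad
\PP(0\le W\le1)\ge\frac{e^{-11\sqrt n}}{61(1+w)}.
\end{equation}

{\it Proof}. We may assume $w=|w_{1}|>0$. We have $\sigma^{2}=2\sum w_{i}^{2}$
and $\E W^{4}=3\sigma^{4}+48\sum w_{i}^{4}\le15\sigma^{4}$. The polynomial
\[
x(6-x)(x+3)^{2}=-x^{4}+27x^{2}+54x
\]
is at most $729$ on $[0,6]$ and is nonpositive elsewhere. Its mean at
$x=W/\sigma$ is at least $12$. Since $12/729>1/61$, the first bound follows.

Write $W=w_{1}(\xi_{1}^{2}-1-Z)$, where
$Z=-\sum_{i\ge2}(w_{i}/w_{1})(\xi_{i}^{2}-1)$. Since $\Var Z\le2n$, the first
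bound gives $\PP(0\le Z\le9\sqrt n)\ge1/61$. For such $Z$, we have $0\le W\le1$
whenever $\xi_{1}^{2}$ lies within $1/(1+w)$ of $1+Z$, on the side given by the
sign of $w_{1}$. This interval lies in $(0,11\sqrt n]$, where the density
$(2\pi x)^{-1/2}e^{-x/2}$ of $\xi_{1}^{2}$ is at least $e^{-11\sqrt n}$.
Independence of $\xi_{1}$ and $Z$ gives the second bound. \qquad$\Box$

\subsection{Mixtures}

By \eqref{KC} and $\ln x\le x-1$, we have $|V|^{-1}\le e^{Cn}$ for $V\in\cM$.
Thus
\begin{equation}\label{H}
p_{V}(y)\le He^{-(y,V^{-1}y)/2},\qquad H=(e^{C}/2\pi)^{n/2}.
\end{equation}

{\bf Lemma 3}. \textit{For every $q\in\cQ$, under $\PP$,}
\[
\Var\ln(p/q)\le2n+4K\bigl[D(p\|q)+(C+1)n/2\bigr].
\]

{\it Proof}. Let $q=\sum_{j}\pi_{j}p_{V_{j}}$, and let
$\rho_{j}(y)=\pi_{j}p_{V_{j}}(y)/q(y)$ be the posterior weights. Then
$\nabla\ln q=-\sum_{j}\rho_{j}V_{j}^{-1}y$. Convexity of the squared norm,
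\eqref{KC}, \eqref{H} and concavity of the logarithm give
\[
\|\nabla\ln q\|^{2}\le K\sum_{j}\rho_{j}\,(y,V_{j}^{-1}y)
\le2K\sum_{j}\rho_{j}\ln\frac{H}{p_{V_{j}}}\le2K\ln\frac Hq .
\]
Moreover, $\E\ln(H/q)=D(p\|q)+(C+1)n/2$. The Gaussian Poincar\'e inequality
\cite[Theorem 3.20]{BLM} states that $\Var g\le\E\|\nabla g\|^{2}$ for a
continuously differentiable function $g$ of a standard Gaussian vector. Apply it
to $g=\ln(p/q)$, using $\|\nabla g\|^{2}\le2\|y\|^{2}+2\|\nabla\ln q\|^{2}$.
\qquad$\Box$

\section{Proofs of Theorem 1 and Theorem 2}

\subsection{Proof of Theorem 1}

Markov's inequality gives $\Q_{V}(L\ge\gamma)\le e^{-\gamma}f_{1}(V)$. By
\eqref{chain} and \eqref{stein},
\[
\beta(M)\le\beta(\cM)\le\beta_{LR}(\cM)\le
\beta(M)\,e^{o(n)}\sup_{V\in\cM}f_{1}(V).
\]
This proves both implications. Examples 1 and 2 show that their converses fail.
\qquad$\Box$

\subsection{Proof of Theorem 2(a)}

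Fix $V>0$ and let $\psi(t)=\E_{V}e^{t(L-\gamma)}=e^{-t\gamma}f_{t}(V)$. For
$t\ge0$, this function is finite and smooth on an interval $[0,t_{0})$ and
infinite beyond it. It tends to infinity as $t\uparrow t_{0}$: by \eqref{ft} if
$t_{0}<\infty$, and because $\Q_{V}(L>\gamma)>0$ if $t_{0}=\infty$. So it attains
its minimum $e^{-J}$, where $J=J(V)\ge0$. We claim that
\begin{equation}\label{two}
\frac{e^{-J-17\sqrt n}}{1+J}\le\Q_{V}(L\ge\gamma)\le e^{-J}.
\end{equation}
The upper bound is Markov's inequality. For the lower bound, let $t$ be the
minimizer.

If $t=0$, then $J=0$ and $\E_{V}L-\gamma=\psi'(0)\ge0$. Under $\Q_{V}$, the
variable $L-\E_{V}L$ is a centered Gaussian quadratic form. The first bound in
\eqref{quad} gives $\Q_{V}(L\ge\gamma)\ge1/61$, which suffices.

If $t>0$, put $W=t(L-\gamma)$. Then $e^{W+J}p_{V}$ is the Gaussian density
$p_{U}$ with $U^{-1}=V^{-1}+tA$, and $\psi'(t)=0$ means that $\E_{U}W=0$. Let
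$u_{i}>0$ be the eigenvalues of $U^{1/2}V^{-1}U^{1/2}$. Under $\Q_{U}$, the
variable $W+J=\ln(p_{U}/p_{V})$ is distributed as
$\frac12\sum_{i}[(u_{i}-1)\xi_{i}^{2}-\ln u_{i}]$. Therefore
\[
W\stackrel{d}{=}\sum_{i=1}^{n}\frac{u_{i}-1}{2}(\xi_{i}^{2}-1),\qquad
2J=\sum_{i=1}^{n}(u_{i}-1-\ln u_{i}).
\]
The terms of the last sum are nonnegative, and $\ln u\le u/2$. Hence
$u_{i}\le4J+2$, and Lemma 2 applies with $1+w\le2(1+J)$. We get
\[
\Q_{V}(L\ge\gamma)\ge e^{-J-1}\Q_{U}(0\le W\le1)
\ge\frac{e^{-J-1-11\sqrt n}}{122(1+J)}.
\]
Since $122e<e^{6}$, this proves \eqref{two}.

Let $J_{*}=\inf_{V\in\cM}J(V)$. From $\beta(M)\le\beta_{LR}(\cM)\le e^{-J_{*}}$
and \eqref{stein} we have $J_{*}=O(n)$. Taking the supremum in \eqref{two} now
gives
\[
\ln\beta_{LR}(\cM)=-J_{*}+O(\sqrt n).
\]
By \eqref{stein}, property (LR) is equivalent to $\gamma-J_{*}\le o(n)$, which is
\eqref{critLR}. \qquad$\Box$

\subsection{Proof of Theorem 2(b)}

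Let $\Delta=\inf_{q\in\cQ}D(p\|q)$, so that $0\le\Delta\le D$. The left-hand side
of \eqref{critR} equals $D-\Delta$. By \eqref{stein}, it is enough to prove that
\begin{equation}\label{minimax}
\ln\beta(\cM)=-\Delta+o(n).
\end{equation}
Consider only those $q\in\cQ$ with $D(p\|q)\le\Delta+1$. By Lemma 3, one
sequence $\mu=o(n)$ serves in Lemma 1 for all of them, and
\begin{equation}\label{typ}
e^{-\Delta-1-\mu}\le q/p\le e^{-\Delta+\mu}\quad\text{on }\cT_{q}.
\end{equation}
Since $\sup_{V\in\cM}\Q_{V}(\cD)\ge\int_{\cD}q$, Lemma 1 gives
$\beta(\cM)\ge\varepsilon e^{-\Delta-1-\mu}$.

For the upper bound, fix $n$ and a ball $\mathcal B$ with
$\PP(\mathcal B)\ge1-\alpha/2$. By \eqref{H} and \eqref{typ}, there is
$s\in(0,1]$, independent of $q$ and $V$, such that $sp_{V}/q\le1$ on
$\mathcal B\cap\cT_{q}$. Now choose $q$ with $D(p\|q)\le\Delta+s$. The region
$\cD=\mathcal B\cap\cT_{q}$ is admissible.

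For each $V\in\cM$, the density $\tilde q=(q+sp_{V})/(1+s)$ belongs to $\cQ$, so
$D(p\|\tilde q)\ge\Delta$. Using $x/2\le\ln(1+x)$ on $[0,1]$, we obtain
\[
\frac s2\int_{\cD}\frac{p_{V}}{q}\,p\le\E\ln\Bigl(1+\frac{sp_{V}}q\Bigr)
=D(p\|q)-D(p\|\tilde q)+\ln(1+s)\le2s.
\]
With \eqref{typ}, this gives $\Q_{V}(\cD)\le4e^{-\Delta+\mu}$ for all $V\in\cM$,
and \eqref{minimax} follows. \qquad$\Box$

\section{Examples}

In all examples $M=cI$ with $c>1$, so $\cD_{LR}$ is a ball
$\{\|y\|^{2}\le n+o(n)\}$. The eigenvalues take finitely many fixed values in
convergent proportions, so assumptions I and II hold.

We use the following observation. If $\{M,V\}$ satisfies the assumptions and
$D(p\|p_{V})=D+o(n)$, then $\{M,V\}$ has property (R). Indeed, intersect the
likelihood ratio regions for $M$ and for $V$, each taken at level $\alpha/2$. The
intersection is admissible, and by \eqref{stein} both miss probabilities are at
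most $e^{-D+o(n)}$.

\medskip
{\bf Example 1}: (R) implies neither (LR) nor (F). Let $M=2I$ and $V=vI$, where
$v\approx0.57$ is the root in $(0,1)$ of $\ln v+1/v=\ln2+1/2$. Then
$D(p\|p_{V})=D$, so $\{M,V\}$ has property (R). Under $\Q_{V}$, however,
$\|y\|^{2}/n\to v<1$ in probability. Hence $\Q_{V}(\cD_{LR})\to1$, and (LR)
fails. Condition (F) fails too, since
\[
f_{1}(V)=\Bigl(\frac{2}{1+v/2}\Bigr)^{n/2}\ge\Bigl(\frac43\Bigr)^{n/2}.
\]
The same intersection of regions shows that any set satisfying (F) keeps property
(R) when $V$ is added to it. Thus the set in \cite[Theorem 1]{Bur21} is not
maximal even in the weaker sense of admitting no enlargement.

\medskip
{\bf Example 2}: (LR) does not imply (F). Let $M=4I$. Let $V$ be diagonal, with
$\lfloor n/4\rfloor$ entries equal to $b>1$ and the others equal to $1$. Both
matrices describe a Gaussian signal added to the noise. Here
$D=\frac n8(\ln256-3)$. By \eqref{ft} and \eqref{stein},
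\begin{equation}\label{h}
\begin{gathered}
t\gamma-\ln f_{t}(V)=\frac n8\,h(3t/4)+t\cdot o(n),\\
h(x)=3\ln(1+x)+\ln(1+bx)-4x,
\end{gathered}
\end{equation}
where $o(n)$ is uniform in $t\ge0$. Take $b=60$. Then
\[
h(1/2)=\ln\frac{837e}{8}-3>\ln256-3 .
\]
So Markov's inequality with $t=2/3$ gives $\Q_{V}(\cD_{LR})\le e^{-D}$ for large
$n$, and $\{M,V\}$ has property (LR). On the other hand,
\[
\ln f_{1}(V)=\frac n8\ln\frac{256}{46\,(7/4)^{3}}+O(1).
\]
Since $46\,(7/4)^{3}<247$, condition (F) fails.

\medskip
{\bf Example 3}: there is no largest replaceable sequence. In Example 2, take
instead the root $b\approx33.6$ of $\ln b+1/b-1=\ln256-3$. Then
$D(p\|p_{V})=D+O(1)$. Hence $\{M,TVT'\}$ has property (R) for every sequence of
orthogonal matrices $T$.

For $v>0$ and $x\ge0$ we have $\ln(1+vx)-x\le\ln v+1/v-1$, with equality only at
$x=1-1/v$. Taking $v=1$ and $v=b$ shows that $h(x)<\ln256-3$ for all $x\ge0$.
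Since $h(x)/x\to-4$ as $x\to\infty$, formula \eqref{h} gives
$J(V)=\frac n8\max h+o(n)$. By \eqref{two}, there is $\eta>0$ such that
$\Q_{V}(\cD_{LR})\ge e^{-D+\eta n}$ for large $n$.

Let $\cM$ consist of $M$ and all the matrices $TVT'$. Let $\bar q$ be the average
of $p_{TVT'}$ over the Haar measure on the orthogonal group. The ratio $\bar q/p$
depends only on $\|y\|$, and it increases with $\|y\|$ because $I-V^{-1}$ is
nonnegative definite. By the Neyman--Pearson lemma, the ball $\cD_{LR}$ minimizes
$\int_{\cD}\bar q$ over admissible regions. Therefore
\[
\beta(\cM)\ge\int_{\cD_{LR}}\bar q=\Q_{V}(\cD_{LR})\ge e^{-D+\eta n},
\]
and $\cM$ does not have property (R).

Suppose a sequence of sets contains each sequence of pairs $\{M,TVT'\}$ for all
large $n$. Then it contains $\cM$ for all large $n$, since otherwise $T$ could be
chosen to give a missing matrix infinitely often. So no largest sequence with
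property (R) exists. Likewise, (R) is not equivalent to any condition of the form
$\sup_{V\in\cM}\varphi_{n}(V)\le o(n)$: if such a condition held for every
sequence of pairs, it would hold for their union $\cM$.

\renewcommand{\refname}{\centerline{\normalfont\large REFERENCES}}
\end{document}
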